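\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\def\Ru{R_{\mathrm{update}}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\cU{\mathcal{U}}
\def\cX{\mathcal{X}}
\def\E{\mathbb{E}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title{Malleable Coding with Arbitrary Block Reuse:\\ The Trade-off Between Space and Rewriting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store that holds a changing document can save writes by leaving stale blocks in place, but stale blocks take up space. We study this trade-off over all codes, for an unending sequence of versions of a long document with independent letters, when the encoder may rewrite any blocks it chooses. First, let the letters be uniformly random pages, overwritten independently at known, class-dependent rates. In the limit of large pages and many pages per block, we determine the entire rate region: no code improves on uncoded circular logs that keep the classes apart. Second, let each letter follow any stationary finite-state Markov chain in continuous time, with versions $\delta$ apart, blocks of size $B$, and storage $\epsilon$ above entropy. If $\epsilon\to0$ with $\delta\ll\epsilon$ and $\log(1/\delta)\ll1/\epsilon\ll B$, the least write rate is asymptotically between $\Lambda^2/(2\epsilon)$ and $1.041\,\Lambda^2/(2\epsilon)$, where $\Lambda$ is a single-letter functional of the chain. For randomly flipped bits in this regime, a flip costs between about $4.9/\epsilon$ and $5.1/\epsilon$ written bits.
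\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{stored} description begins to go stale as soon as it is written. Each edit turns a little of it into information about a version that nobody wants. That information can be kept, which wastes space, or removed by rewriting the blocks that contain it, which wastes writes.

Varshney, Kusuma, and Goyal \cite{VKG} posed this tension as a source coding problem. In their \emph{malleable coding with fixed reuse}, the codewords of two correlated versions share a prefix. They observed that if both versions are stored at entropy, the shared part is limited by the G\'acs--K\"orner common information \cite{GK}, which is usually zero. The systems that motivate their work go through many versions, tolerate some spare space, and may look at the data before deciding what to overwrite. The question for such a system is how much rewriting a given amount of spare space forces.

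We study this question with no restriction on the pattern of reuse or on how the data are coded. The encoder pays for each block that it changes. There are two results.

Theorem~\ref{thm:page} gives the exact region for the standard model of page storage, in which pages of several known ``temperatures'' are overwritten independently, in the limit of large pages and many pages per block. Plain garbage collection with the temperatures kept apart is optimal at every amount of spare space. Its well-known write amplification formula is therefore a limit for all codes. The optimality results that we know of, such as \cite{YMR}, compare only policies that move intact pages.

Theorem~\ref{thm:main} concerns storage near entropy when the letters are edited independently by an arbitrary finite Markov chain. For frequent versions and large blocks, the product of excess storage and write rate is asymptotically at least a single-letter constant $\Lambda^2/2$. A layered code comes within $4.1\%$ of this bound for every chain, provided that logging the edits is not itself a leading cost. We do not close the remaining gap.

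The difficulty in both converses is that lifetimes of blocks can overlap without being nested, and a block can mean different things as its neighbors are replaced. So a block cannot be assigned to particular source data. We work instead with the set of blocks that survive a given time interval, and use submodularity of entropy to compare intervals.

Section~\ref{sec:tech} describes the engineering background and Section~\ref{sec:problem} the model. Section~\ref{sec:prelim} introduces surviving blocks and analyzes circular logs. Section~\ref{sec:main} proves the theorems, and Section~\ref{sec:further} evaluates them. Section~\ref{sec:conn} relates them to other work, and Section~\ref{sec:final} concludes.

\section{Technological Motivations}
\label{sec:tech}

Log-structured file systems \cite{RO} and flash drives write data in large units. Reclaiming a unit means copying whatever in it is still current. The ratio of data written to data updated is called \emph{write amplification}. Its dependence on spare space has been computed for particular cleaning policies \cite{Robinson,Desnoyers}, and greedy cleaning is known to be the best cleaning policy for memoryless workloads \cite{YMR}. When some pages are updated more often than others, designers separate them and divide the spare space among the groups \cite{Desnoyers,SA,DBB}.

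These analyses treat a page as an indivisible object. In networks and caches, storing combinations of objects often beats storing the objects. A block that mixes hot and cold pages might similarly serve one kind early in its life and the other kind later. Only a converse that allows coding can exclude such a gain.

Compressed data raise a further issue, because a small edit does not invalidate any identifiable part of a good codeword. A common design keeps a snapshot and a hierarchy of change records, as in log-structured merge trees \cite{LSM}. That read, update, and space overheads cannot all be small is a guiding conjecture in database design \cite{RUM}. Our lower bounds hold even when reading is free.

\section{Problem Statement}
\label{sec:problem}

Logarithms are natural. The versions $\bX_0,\bX_1,\ldots$ lie in $\cX^n$, where $\cX$ is finite. The $n$ coordinates evolve as independent stationary Markov chains. We consider two kinds of source.

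\begin{defn}
In a \emph{page source}, the letters (pages) are uniform on an alphabet of size $q$. They fall into $m$ known classes, class $c$ holding a fraction $p_c$ of them, up to rounding. At each step, a page of class $c$ is retained with probability $\eta_c$ and is otherwise overwritten by a fresh uniform value. The classes are numbered so that $1>\eta_1\ge\cdots\ge\eta_m>0$.
\end{defn}

\begin{defn}
In an \emph{edit source}, each coordinate is a copy of a continuous-time chain $X(t)$ with generator $Q\ne0$ and stationary law $\pi>0$. Version $k$ is the state at time $k\delta$. We write $H=H(\pi)$. The chain need not be reversible or irreducible.
\end{defn}

The medium has $N$ blocks, each holding a symbol of a finite alphabet $\mathcal V$. The block size is $B=\log|\mathcal V|$. A code specifies stored words $A_k\in\mathcal V^N$, where $A_k$ is any function of $\bX_0,\ldots,\bX_k$ and of private randomness independent of the source. In particular, the encoder may simulate versions before time $0$. The decoder estimates $\bX_k$ from $A_k$ and $k$. The error probability is the supremum over $k$ of the probability that this estimate is wrong. The storage and update rates of the code are
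\[
\frac{NB}{n}\qquad\text{and}\qquad \limsup_{T\to\infty}\frac{B}{nT}\sum_{k=1}^T\E\, d_H(A_{k-1},A_k),
\]
where $d_H$ counts differing blocks.

\begin{defn}
A pair $(R,\Ru)$ is \emph{achievable} with block size $B$ if for every $\xi>0$ there is a code with $n\ge1/\xi$, error probability at most $\xi$, storage rate at most $R+\xi$, and update rate at most $\Ru+\xi$.
\end{defn}

A code has \emph{fixed reuse} if the blocks that it may rewrite at each step are chosen in advance. Our constructions have fixed reuse. Our converses do not assume it.

We use Fano's inequality in the following form. If two $\cX$-valued variables differ with probability at most $p\le1$, the entropy of either given the other is at most $\varphi(p)=p\log(e|\cX|/p)$.

\section{Surviving Blocks and a Family of Achievable Points}
\label{sec:prelim}

\subsection{Surviving Blocks}

A \emph{mask} is a random set $K$ of block positions. It may depend on the whole source, including its future. Let $A_s|_K$ be $A_s$ with the blocks outside $K$ replaced by blanks. Put
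\[
\kappa=\frac Nn\log2,
\]
which is $(\log 2)/B$ times the storage rate. A mask has entropy at most $n\kappa$, so inserting it into an entropy, or into the conditioning, changes the value by at most $n\kappa$. Also $H(A_s|_K\mid K)\le B\,\E|K|$. If $F$ is conditionally independent of $A_s$ given $\bX_s$, as the future of the source is, then
\begin{equation}\label{eq:future}
I(A_s|_K;F\mid\bX_s)\le I(K;F\mid\bX_s,A_s)\le n\kappa .
\end{equation}

For $s\le u$, let $K_{s,u}$ be the set of blocks whose content is the same in all of $A_s,\ldots,A_u$, and let
\[
W_{s,u}=A_s|_{K_{s,u}} .
\]
This equals $A_t|_{K_{s,u}}$ for every $t\in[s,u]$. In particular $W_{s,s}=A_s$.

We write $\av{\cdot}$ for an average over the time index up to a horizon $T$, omitting initial terms that involve negative times. Shifting the index by a constant changes such an average by $O(1/T)$. We always choose $T$ last, so large that these terms, and any excess of the average update cost over its limit superior, are negligible. We omit them. Define
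\[
r(a)=\frac Bn\av{\E|K_{s,s+a}|},\qquad \nu(a)=r(a)-r(a+1),\qquad a\ge0 .
\]
Then $r(0)$ is the storage rate. The number $\nu(a)$ is the rate at which the code writes blocks that go on to survive at least $a$ more steps. In particular, $\nu(0)$ is at most the update rate, and $\sum_a\nu(a)\le r(0)$.

\subsection{Circular Logs}

For a page source put $g_c(\ell)=\sum_{a=0}^{\ell-1}\eta_c^a$, with $g_c(0)=0$. The following is the familiar analysis of first-in first-out cleaning; see \cite{Desnoyers}.

\begin{prop}\label{prop:log}
Fix $\ell\ge1$. For any $B$, pages of class $c$ can be maintained with fixed reuse at rates, per page, of
\[
R=\frac{\ell\log q}{g_c(\ell)}+\ell\log2,\qquad \Ru=\frac{\log q}{g_c(\ell)}+\log 2 .
\]
\end{prop}
\begin{IEEEproof}
The encoder samples the overwrite indicators from their conditional law given the versions. Give each page an age, which increases by one at each step, except that it returns to $0$ if the page is overwritten or the age would reach $\ell$. Start the ages independently in their stationary law, which gives age $a$ probability $\eta_c^a/g_c(\ell)$. Keep $\ell$ segments. At each step, replace the oldest segment by the pages of age $0$ and a bitmap naming them. Every page then has a stored copy, and its latest copy is current. If a segment has room for a fraction $1/g_c(\ell)+\xi$ of the pages, it overflows with probability tending to zero as $n\to\infty$. An overflow affects at most $\ell$ versions.
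\end{IEEEproof}

\section{Main Results}
\label{sec:main}

\subsection{The Rate Region for Page Sources}

For $\theta>0$ let
\[
\gamma_c(\theta)=\min_{\ell\ge1}\frac{1+\theta\ell}{g_c(\ell)} .
\]

\begin{thm}\label{thm:page}
Fix the $p_c$ and $\eta_c$. Let $q\to\infty$ and $B/\log q\to\infty$, and measure rates in units of $\log q$. Then $(R,\Ru)$ is a limit of achievable pairs if and only if
\begin{equation}\label{eq:region}
\Ru+\theta R\ge\sum_{c=1}^m p_c\,\gamma_c(\theta)\qquad\text{for all }\theta>0 .
\end{equation}
Every such pair is attained in the limit by circular logs, each holding pages of a single class.
\end{thm}

Write $\bX^{(c)}$ for the pages of class $c$ and $\bX^{[c]}$ for those of classes $1,\ldots,c$, with $\bX^{[0]}$ empty. The proof uses the following lemma, proved in Appendix~\ref{app:decay}. It says that coded information decays at least as fast as intact pages do.

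\begin{lem}\label{lem:decay}
For a page source, any mask $K$, and $W=A_s|_K$,
\[
I\big(W;\bX_{s+1}^{(c)}\mid\bX_{s+1}^{[c-1]}\big)\le\eta_c\,I\big(W;\bX_s^{(c)}\mid\bX_s^{[c-1]}\big)+n\big(\sqrt{\kappa/2}\,\log q+\log2+\kappa\big).
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:page}]
\paragraph{Achievability}
Divide each class among finitely many logs. By Proposition~\ref{prop:log}, the limiting region contains the closure of
\[
\sum_c p_c\operatorname{conv}\big\{(\ell/g_c(\ell),\,1/g_c(\ell)):\ell\ge1\big\}+\mathbb R_+^2 .
\]
The supporting half-planes of this convex set are those in \eqref{eq:region} and their limits as $\theta\to0$ and $\theta\to\infty$.

\paragraph{Following information to its use}
For the converse, take codes with vanishing error whose limiting rates are at most $(R,\Ru)$. Then $\kappa\to0$. Measure $r$ and $\nu$ in units of $\log q$, and define
\begin{align*}
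f_c(a)&=\frac{\av{I(W_{s,s+a};\bX_s^{(c)}\mid\bX_s^{[c-1]})}}{n\log q},&&1\le c\le m,\\
y_c(a)&=\nu(a)-\frac{\av{H(W_{s,s+a}\mid W_{s-1,s+a},\bX_s^{[c]})}}{n\log q},&&0\le c\le m .
\end{align*}
Pass to a subsequence along which all these numbers converge, and use the same symbols for the limits. Then $\nu(0)\le\Ru$ and $\sum_a\nu(a)\le R$.

Adjoin $W_{s-1,s+a}$ to $W_{s,s+a}$ in the definition of $f_c(a)$, apply the chain rule, and apply Lemma~\ref{lem:decay} to $W_{s-1,s+a}$. This gives
\[
f_c(a)\le\eta_cf_c(a+1)+y_c(a)-y_{c-1}(a).
\]
Fano's inequality gives $f_c(0)=p_c$, and always $f_c(a)\le p_c$. Iterating,
\begin{equation}\label{eq:serve}
p_c\le\sum_{a\ge0}\eta_c^a\,[y_c(a)-y_{c-1}(a)] .
\end{equation}

\paragraph{Two monotonicity properties}
Let $S(a)=K_{s,s+a}\setminus K_{s-1,s+a}$ be the set of blocks written at time $s$ that survive through $s+a$. Its normalized mean size is $\nu(a)$, and $S(a+1)\subseteq S(a)$. Given the masks, $W_{s,s+a}$ is determined by $W_{s-1,s+a}$ and the contents of $S(a)$. Since conditioning reduces entropy,
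\begin{equation}\label{eq:mono1}
0\le y_0(a)\le y_1(a)\le\cdots\le y_m(a)\le\nu(a).
\end{equation}
Again given the masks, $W_{s-1,s+a+1}$ is a function of $W_{s-1,s+a}$, and $W_{s,s+a}$ is determined by $W_{s-1,s+a}$, $W_{s,s+a+1}$, and the contents of $S(a)\setminus S(a+1)$. Four masks are involved. So for any random variable $G$,
\[
H(W_{s,s+a}\mid W_{s-1,s+a},G)\le H(W_{s,s+a+1}\mid W_{s-1,s+a+1},G)+B\,\E|S(a)\setminus S(a+1)|+4n\kappa .
\]
Taking $G=\bX_s^{[c]}$ yields
\begin{equation}\label{eq:mono2}
y_c(a+1)\le y_c(a).
\end{equation}

\paragraph{Slicing}
For $0<z<\nu(0)$ let $\ell_c(z)$ be the number of $a\ge0$ with $y_c(a)>z$. By \eqref{eq:mono1}, $\ell_0(z)\le\cdots\le\ell_m(z)<\infty$ and $\int\ell_m(z)\,dz\le R$. By \eqref{eq:mono2}, the values of $a$ counted by $\ell_c(z)$ are exactly $0,\ldots,\ell_c(z)-1$. Put $v_c(\ell)=\gamma_c(\theta)g_c(\ell)$, so that $v_c(\ell)\le1+\theta\ell$. Multiplying \eqref{eq:serve} by $\gamma_c(\theta)$ and summing,
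\begin{equation}\label{eq:slice}
\sum_cp_c\gamma_c(\theta)\le\int_0^{\nu(0)}\sum_{c=1}^m\big[v_c(\ell_c(z))-v_c(\ell_{c-1}(z))\big]\,dz .
\end{equation}
A slice may thus serve several classes, but only in order of temperature.

\paragraph{Serving several classes does not help}
We claim that for integers $0\le\ell_0\le\cdots\le\ell_d$,
\[
\sum_{c=1}^d[v_c(\ell_c)-v_c(\ell_{c-1})]\le\max_{c\le d}v_c(\ell_d).
\]
This is clear for $d=1$. For $d>1$, induction bounds the left side by $v_d(\ell_d)+(v_b-v_d)(\ell_{d-1})$ for some $b<d$. The increments of $v_b-v_d$ are $\gamma_b\eta_b^a-\gamma_d\eta_d^a$. Since $\eta_b\ge\eta_d$, their sign can change only from negative to positive. Hence $v_b-v_d$ attains its maximum over $\{0,\ldots,\ell_d\}$ at an endpoint. The two endpoints give the bounds $v_d(\ell_d)$ and $v_b(\ell_d)$, which proves the claim.

The integrand in \eqref{eq:slice} is therefore at most $1+\theta\ell_m(z)$, and the integral is at most $\Ru+\theta R$.
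\end{IEEEproof}

\subsection{The Cost of Staying Near Entropy}

Now consider an edit source. Let
\[
w^*(\epsilon,\delta,B)=\inf\{\Ru/\delta:\ (H+\epsilon,\Ru)\text{ is achievable with block size }B\}
\]
be the least amount written per letter per unit time.

Let $X\sim\pi$, and let $U$ be a random variable or a $\sigma$-field on the same probability space. The initial rate at which edits destroy the information $I(U;X)$ is the entropy production
\begin{equation}\label{eq:J}
J(U)=\sum_{x\ne y:\ Q(x,y)>0}\pi(x)Q(x,y)\,D(P_{U|X=x}\,\|\,P_{U|X=y}).
\end{equation}
A \emph{layering} is a family $(\cU_\lambda)_{\lambda>0}$ of $\sigma$-fields that decreases as $\lambda$ grows. One should think of $\cU_\lambda$ as what is known about a letter from the blocks with lifetime at least $\lambda$. Define $\Lambda\ge0$ by
\begin{equation}\label{eq:Lambda}
\Lambda^2=\inf\left(\int_0^\infty\frac{H(X\mid\cU_\lambda)}{\lambda^2}\,d\lambda\right)\left(\int_0^\infty J(\cU_\lambda)\,d\lambda\right),
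\end{equation}
where the infimum is over layerings with both integrals finite. Rescaling $\lambda$ multiplies one integral by a constant and divides the other by the same constant. So the infimum of their sum is $2\Lambda$. Proposition~\ref{prop:values} shows that $0<\Lambda<\infty$.

\begin{thm}\label{thm:main}
Fix $Q$ and $\pi$, and let $\epsilon\to0$ with $\delta/\epsilon\to0$.
\begin{itemize}
\item[(a)] If $\epsilon B\to\infty$, then $\liminf 2\epsilon\,w^*(\epsilon,\delta,B)\ge\Lambda^2$.
\item[(b)] If $\epsilon\log(1/\delta)\to0$, then for any block sizes, and using only fixed reuse,
\[
\limsup 2\epsilon\,w^*(\epsilon,\delta,B)\le\frac{\Lambda^2}{2(\log2)^2}<1.041\,\Lambda^2 .
\]
\end{itemize}
\end{thm}

The converse needs a bounded substitute for $J$. For small $\tau>0$, the matrix $\mathrm{Id}+\tau Q$ is a channel that preserves $\pi$. Let $Z$ be its output on input $X$, generated with fresh randomness. For a law $\mu$ on $\cX$ put
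\[
J_\tau[\mu]=\frac{D(\mu\|\pi)-D(\mu+\tau\mu Q\|\pi)}{\tau}.
\]
If $\mu_U$ is the posterior law of $X$ given $U$, then
\[
J_\tau(U):=\E J_\tau[\mu_U]=\frac{I(U;X)-I(U;Z)}\tau=\frac{I(U;X\mid Z)}\tau .
\]
So $J_\tau(U)$ cannot increase when $U$ is degraded. The function $J_\tau[\mu]$ is continuous in $\mu$. By convexity of divergence, it increases as $\tau\downarrow0$. Differentiating and using $\pi Q=0$ identifies the limit as
\begin{equation}\label{eq:Jmu}
J[\mu]=\sum_{x\ne y:\ Q(x,y)>0}\pi(x)Q(x,y)\,d\!\left(\frac{\mu(x)}{\pi(x)},\frac{\mu(y)}{\pi(y)}\right),\qquad d(a,b)=a\log\frac ab-a+b .
\end{equation}
Here $d(0,b)=b$, and $d(a,0)=\infty$ for $a>0$. Bayes' rule gives $\E J[\mu_U]=J(U)$. Hence $J_\tau(U)\uparrow J(U)$.

The next lemma, proved in Appendix~\ref{app:scale}, compares the information lost in a very short time with that lost through the fixed channel.

\begin{lem}\label{lem:scale}
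Fix $\tau$. Let $(\bX,\bY)$ consist of $n$ independent copies of $(X(0),X(\Delta))$, and let $W$ take finitely many values. Obtain $\bZ$ from $\bX$ by applying $\mathrm{Id}+\tau Q$ to each letter with fresh randomness. Along any sequence with $\Delta\to0$ and $I(W;\bY\mid\bX)/(n\Delta)\to0$,
\[
\frac{I(W;\bX)-I(W;\bY)}{n\Delta}\ge\frac{I(W;\bX)-I(W;\bZ)}{n\tau}-o(1).
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose $2\epsilon w^*\to\Gamma<\infty$ along a subsequence. Choose codes with storage rate $R\le H+\epsilon+o(\epsilon)$, with write rate at most $(\Gamma+o(1))/(2\epsilon)$ per unit time, and with error so small that $H(\bX_s\mid A_s)=n\,o(\epsilon)$ for all $s$. Since $\epsilon B\to\infty$, we have $\kappa=o(\epsilon)$.

Fix $\alpha>0$, an integer $L$, and a small $\tau$. Keep only every $\lceil\alpha\epsilon/\delta\rceil$th version and stored word, and renumber. The spacing is now $\Delta=(\alpha+o(1))\epsilon$. We apply the notation of Section~\ref{sec:prelim} to this subsequence, for which \eqref{eq:future} still holds. By the triangle inequality for $d_H$,
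\begin{equation}\label{eq:nu0}
R-r(1)=\nu(0)\le\alpha\Gamma/2+o(1).
\end{equation}
Obtain $\bZ_s$ from $\bX_s$ as in Lemma~\ref{lem:scale}, and put
\[
j(a)=\frac{\av{H(W_{s,s+a}\mid\bZ_s)}}{n\tau}.
\]

\paragraph{Lost information occupies space}
Let $f(a)=\av{I(W_{s,s+a};\bX_s)}/n$. For $a\ge1$ let
\[
e(a)=f(a)-\av{I(W_{s,s+a};\bX_{s+1})}/n
\]
be the loss in one step. The word $W_{s+1,s+a}$ is determined by $W_{s,s+a}$, one mask, and the added blocks. Hence
\[
f(a-1)\le f(a)-e(a)+r(a-1)-r(a)+\kappa .
\]
Sum over $1\le a\le L$, and use $f(0)\ge H-o(\epsilon)$ and $f(L)\le r(L)+\kappa$. This gives $\sum_{a=1}^Le(a)\le\epsilon+o(\epsilon)$.

We also have
\[
H(W_{s,s+a}\mid\bX_s)\le H(A_s)-I(A_s;\bX_s)+n\kappa=O(n\epsilon).
\]
Therefore $I(W_{s,s+a};\bX_s)-I(W_{s,s+a};\bZ_s)=H(W_{s,s+a}\mid\bZ_s)-O(n\epsilon)$. By \eqref{eq:future}, Lemma~\ref{lem:scale} applies to $W_{s,s+a}$. It applies uniformly in $s$, since it holds along every sequence. Thus $e(a)/\Delta\ge j(a)-o(1)$, and
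\begin{equation}\label{eq:space}
\alpha\sum_{a=1}^Lj(a)\le1+o(1).
\end{equation}

\paragraph{From remaining life to total life}
For $1\le\ell\le L$ let
\[
K_t^\ell=\bigcup_{s=t-\ell}^tK_{s,s+\ell},\qquad V_t^\ell=\big(A_t|_{K_t^\ell},\,K_t^1,\ldots,K_t^L\big).
\]
A block is in $K_t^\ell$ when its content at time $t$ persists for at least $\ell+1$ consecutive versions. So $V_t^{\ell+1}$ is a function of $V_t^\ell$. The sets in the union that contain a given block have consecutive indices, and $K_{s-1,s-1+\ell}\cap K_{s,s+\ell}=K_{s-1,s+\ell}$. Counting each block once,
\begin{equation}\label{eq:size}
\frac Bn\av{\E|K_t^\ell|}=(\ell+1)r(\ell)-\ell\,r(\ell+1).
\end{equation}

Entropy satisfies the same formula as an inequality. Each of $W_{s-1,s-1+\ell}$ and $W_{s,s+\ell}$ determines $W_{s-1,s+\ell}$ given one mask. Hence
\[
H(W_{s,s+\ell}\mid W_{s-1,s-1+\ell},\bZ_t)\le H(W_{s,s+\ell}\mid\bZ_t)-H(W_{s-1,s+\ell}\mid\bZ_t)+2n\kappa ,
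\]
and the chain rule gives
\[
H(V_t^\ell\mid\bZ_t)\le\sum_{s=t-\ell}^tH(W_{s,s+\ell}\mid\bZ_t)-\sum_{s=t-\ell+1}^tH(W_{s-1,s+\ell}\mid\bZ_t)+3Ln\kappa .
\]
For $|s-t|\le L$, couple $\bZ_s$ and $\bZ_t$ to agree wherever $\bX_s$ and $\bX_t$ agree. Each letter then differs with probability $O(L\Delta)$. By Fano's inequality, conditioning on one in place of the other changes an entropy by $n\,o(1)$. Averaging over $t$,
\begin{equation}\label{eq:ent}
\frac{\av{H(V_t^\ell\mid\bZ_t)}}{n\tau}\le(\ell+1)j(\ell)-\ell\,j(\ell+1)+o(1).
\end{equation}

\paragraph{Reduction to one letter}
Choose a time $t$ and a coordinate $i$ uniformly. Let $X=X_{t,i}$ and $U_\ell=(t,i,V_t^\ell,X_{t,1},\ldots,X_{t,i-1})$. Then $X\sim\pi$, and $U_{\ell+1}$ is a function of $U_\ell$. The blocks outside $K_t^\ell$ complete $V_t^\ell$ to $A_t$, so \eqref{eq:size} gives
\[
H(X\mid U_\ell)=\av{H(\bX_t\mid V_t^\ell)}/n\le R-(\ell+1)r(\ell)+\ell\,r(\ell+1)+o(1).
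\]
Divide by $\ell(\ell+1)$ and sum. The right side telescopes to $R-r(1)-(R-r(L+1))/(L+1)+o(1)$. By \eqref{eq:nu0},
\begin{equation}\label{eq:first}
\sum_{\ell=1}^L\frac{H(X\mid U_\ell)}{\alpha\,\ell(\ell+1)}\le\frac\Gamma2+o(1).
\end{equation}
Suppressing $t$ and $\ell$, and writing $X^{i-1}$ for the first $i-1$ letters, we have
\[
H(Z_i\mid V,X^{i-1})=H(Z_i\mid V,X^{i-1},Z^{i-1})\le H(Z_i\mid V,Z^{i-1}).
\]
Since $H(\bX_t)=H(\bZ_t)$, it follows that
\[
n\tau J_\tau(U_\ell)\le\av{I(V_t^\ell;\bX_t)-I(V_t^\ell;\bZ_t)}\le\av{H(V_t^\ell\mid\bZ_t)}.
\]
The right sides of \eqref{eq:ent} sum to $2\sum_{\ell\le L}j(\ell)-L\,j(L+1)+o(1)$. By \eqref{eq:space},
\begin{equation}\label{eq:second}
\alpha\sum_{\ell=1}^LJ_\tau(U_\ell)\le2+o(1).
\end{equation}

\paragraph{Passing to a layering}
For large $k$ take $\alpha=\tau=1/k$ and $L=k^2$, and choose a code for which the errors in \eqref{eq:first} and \eqref{eq:second} are at most $1/k$. Let $\cU^k_\lambda$ be generated by $U_\ell$ for $\lambda\in[\alpha\ell,\alpha(\ell+1))$. Use $U_1$ for smaller $\lambda$ and $U_L$ for larger $\lambda$. Then
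\[
\int_{1/k}^k\frac{H(X\mid\cU^k_\lambda)}{\lambda^2}\,d\lambda\le\frac\Gamma2+\frac1k,\qquad \int_{1/k}^kJ_{1/k}(\cU^k_\lambda)\,d\lambda\le2+\frac1k .
\]
Let $\mu_\lambda$ be the posterior law of $X$ given $\cU^k_\lambda$. The collection consisting of $X$ and the $\mu_\lambda$ for rational $\lambda$ lies in a compact metrizable space. So it converges in law along a subsequence. The identities $\Pr[X=\cdot\mid\mu_{\lambda'},\ \lambda'\ge\lambda]=\mu_\lambda$ survive in the limit, because they can be tested against continuous functions of finitely many coordinates.

In the limit, let $\cU_\lambda$ be generated by the $\mu_{\lambda'}$ with rational $\lambda'\ge\lambda$. For fixed $\tau$, both $H(X\mid\cU^k_\lambda)$ and $J_\tau(\cU^k_\lambda)$ converge to their values at $\cU_\lambda$ for rational $\lambda$. By monotonicity in $\lambda$, they do so for almost every $\lambda$. Apply Fatou's lemma, using $J_\tau\le J_{1/k}$ for $k\ge1/\tau$, and then let $\tau\downarrow0$. The two integrals in \eqref{eq:Lambda} are at most $\Gamma/2$ and $2$. Hence $\Lambda^2\le\Gamma$.
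\end{IEEEproof}

\subsection{A Layered Code}

The code for part (b) stores successively finer descriptions \cite{EC} and refreshes each one twice as often as the one before it.

\begin{prop}\label{prop:code}
Let $b>0$ and $\lambda_k=b2^k$ for $k\in\mathbb Z$. Let $\mathcal F_k$ be $\sigma$-fields, decreasing in $k$, such that
\[
S_1=\sum_k\frac{H(X\mid\mathcal F_k)}{\lambda_k}<\infty,\qquad S_2=\sum_k\frac{\lambda_kJ(\mathcal F_k)}2<\infty .
\]
Under the hypotheses of Theorem~\ref{thm:main}(b), codes with fixed reuse give $\limsup2\epsilon w^*\le S_1S_2$.
\end{prop}

\begin{IEEEproof}
Fix $\xi>0$. Below, $C$ denotes constants that depend only on the source.

\paragraph{Choosing the test channels}
Take $k_0<k_1$ with $\lambda_{k_0}$ small and $\lambda_{k_1}$ large. For $k_0\le k\le k_1$, let $U_k$ be a fine finite quantization of the posterior law of $X$ given $\mathcal F_k$. With a small probability, replace the whole vector $(U_{k_0},\ldots,U_{k_1})$ by an independent uniform one. Put $H_k=H(X\mid U_{\ge k})$ and $J_k=J(U_{\ge k})$, with $H_{k_1+1}=H$ and $J_{k_1+1}=0$. Both operations are degradations, so $J_k\le J(\mathcal F_k)$. We can make $H_k$ as close to $H(X\mid\mathcal F_k)$ as we wish. The conditional law $\Psi_k$ of $U_k$ given $(X,U_{>k})$ is strictly positive.

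For $k<k_0$, let $\Psi_k$ ignore $U_{>k}$. It outputs $X$ with probability $1-\lambda_k^2$ and a uniform letter otherwise.

\paragraph{Choosing the schedule}
Call the multiples of $\delta'=\delta\lceil\epsilon^2/\delta\rceil$ \emph{checkpoints}. Then $\epsilon^2\le\delta'=o(\epsilon)$. Choose a time scale
\[
\sigma=(1+o(1))\frac{2\epsilon}{S_2+2\xi}
\]
such that $M=\sigma\lambda_{k_0}/\delta'$ is an integer. A period consists of $M2^{k_1-k_0}$ checkpoints. Its level-$k$ intervals begin at the checkpoints numbered $\lfloor iM2^{k-k_0}\rfloor$, $i=0,1,\ldots$. These partitions are nested. Let $k_*$ be the largest $k$ with $M2^{k-k_0}\le1$. We use the levels $k_*\le k\le k_1$. At level $k_*$ each interval is one checkpoint, and we redefine $\Psi_{k_*}$ to output $X$ exactly.

Level-$k$ intervals begin at rate at most $1/(\sigma\lambda_k)$ per unit time. For a checkpoint $t$, let $s_k$ be the start of its level-$k$ interval. The age $t-s_k$ is at most $\sigma\lambda_k$. For $k\ge k_0$ it averages at most $\sigma\lambda_k/2$.

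\paragraph{Encoding and decoding}
Define a single-letter process as follows. At the start $s_k$ of each level-$k$ interval, discard the old $U_k$ and draw a new one from $\Psi_k$, given $X(s_k)$ and the current $U_{>k}$. Higher levels are drawn first. The block code stores, for the duration of this interval, an index of rate slightly above
\[
R_k=I(U_k;X(s_k)\mid U_{>k}).
\]
This rate may depend on the interval.

The index selects a word from a random codebook generated conditionally on the current higher-level words. By the covering lemma \cite[Ch.~3]{EK}, if those words are jointly typical with the current version, then with probability tending to one the codebook contains a word jointly typical with all of them. Later versions arise from the current one through a memoryless channel, independently of these choices. By the conditional typicality lemma \cite[Ch.~2]{EK}, they too are jointly typical with the stored words. Induction over the finitely many intervals of a period shows that all steps succeed with probability tending to one as $n\to\infty$. The decoder reads the indices from the top down, and the word at level $k_*$ is the version itself. Fix good codebooks and use them in every period.

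Divide the coordinates into equal groups, one for each checkpoint of the period, and run the groups with all possible phase shifts. The total occupancy is then constant and equals its time average. So the new indices fit into the blocks just vacated, at positions fixed in advance. Rounding each index to whole blocks is negligible as $n\to\infty$.

Between checkpoints, log each version by a conditional source code given its predecessor. This has rate $O(\delta\log(1/\delta))$, and at most $\epsilon^2/\delta$ such records are held at once. They add $O(\epsilon^2\log(1/\delta))=o(\epsilon)$ to the storage and $O(\log(1/\delta))=o(1/\epsilon)$ to the write rate.

\paragraph{Storage}
At a checkpoint $t$, the chain rule gives $\sum_kI(U_k;X(t)\mid U_{>k})=H$. Therefore
\begin{align*}
\sum_kR_k-H&=\sum_k\big[H(U_k\mid X(t),U_{>k})-H(U_k\mid X(s_k),U_{>k})\big]\\
&\le\sum_k\E\,D\big(\Psi_k(\cdot\mid X(s_k),U_{>k})\,\big\|\,\Psi_k(\cdot\mid X(t),U_{>k})\big).
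\end{align*}
The inequality bounds entropy by cross-entropy, and uses that $U_k$ and $X(t)$ are conditionally independent given $(X(s_k),U_{>k})$.

The term $k=k_*$ vanishes. For $k_*<k<k_0$, the term is at most $C\sigma\lambda_k\log(|\cX|/\lambda_k^2)$. These terms sum to at most $\sigma\xi/2$ if $\lambda_{k_0}$ is small. For $k\ge k_0$, the law of $(X(s_k),U_{>k})$ tends uniformly to the law chosen in the first step, since a letter changes during a period with probability $o(1)$. By positivity of $\Psi_k$ and the chain rule for the divergences in \eqref{eq:J}, the term is $(t-s_k)(J_k-J_{k+1}+o(1))$. Moreover,
\[
\sum_{k=k_0}^{k_1}\lambda_k(J_k-J_{k+1})=\lambda_{k_0}J_{k_0}+\sum_{k=k_0+1}^{k_1}\frac{\lambda_kJ_k}2\le S_2 ,
\]
because $\sum_{k\le k_0}\lambda_k/2=\lambda_{k_0}$ and $J(\mathcal F_k)\ge J_{k_0}$ for $k\le k_0$. The average excess storage is thus at most $\sigma(S_2+\xi)/2+o(\epsilon)$. This is eventually less than $\epsilon$.

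\paragraph{Writes}
For $k\ge k_0$ we have $R_k=H_{k+1}-H_k+o(1)$, and $R_{k_0-1}\le H_{k_0}+o(1)$. Summing by parts, these levels write at rate at most
\[
\frac1\sigma\left(\frac H{\lambda_{k_1}}+\sum_{k=k_0}^{k_1}\frac{H_k}{\lambda_k}+o(1)\right).
\]
For $k\le k_0-2$,
\[
R_k\le H(X(s_k)\mid U_{k+1})\le\varphi(\lambda_{k+1}^2)+\varphi(C\sigma\lambda_{k+1}).
\]
Divide by $\sigma\lambda_k$ and sum. The first terms contribute $O(\lambda_{k_0}\log(1/\lambda_{k_0}))/\sigma$. Since $\sigma\lambda_{k_*}>\epsilon^2/2$, there are $O(\log(1/\epsilon))$ levels, and the second terms contribute $O(\log^2(1/\epsilon))=o(1/\epsilon)$. For suitable $k_0$, $k_1$, and test channels, the total write rate is at most $(S_1+\xi+o(1))/\sigma$. Hence $\limsup2\epsilon w^*\le(S_1+\xi)(S_2+2\xi)$. Let $\xi\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
We round lifetimes to powers of two, as Roundy \cite{Roundy} did for reorder intervals in inventory control. Given a layering, put $\psi(\lambda)=H(X\mid\cU_\lambda)/\lambda^2+J(\cU_\lambda)$. Take $\mathcal F_k=\cU_{z_k}$ with $z_k=b2^k/\sqrt2$. Then
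\[
S_1+S_2=\frac1{\sqrt2}\sum_kz_k\psi(z_k).
\]
If $\log b$ is uniform on $[0,\log2)$, the mean of this sum is $\int_0^\infty\psi(\lambda)\,d\lambda/(\sqrt2\log2)$. Some $b$ does at least as well as the mean, and $\int\psi$ can be made arbitrarily close to $2\Lambda$. Now apply Proposition~\ref{prop:code} and $S_1S_2\le(S_1+S_2)^2/4$.
\end{IEEEproof}

\section{Further Characterizations}
\label{sec:further}

\subsection{Write Amplification}

Take one class in Theorem~\ref{thm:page}, and let $\eta\to1$ with $\ell(1-\eta)\to t$. The boundary of the region becomes
\[
R=\frac t{1-e^{-t}},\qquad \frac{\Ru}{1-\eta}=\frac1{1-e^{-t}},\qquad t>0 .
\]
This is the classical relation between spare space and write amplification, often written with the Lambert function \cite{Desnoyers,DBB}. With several classes, the multiplier $\theta$ in \eqref{eq:region} performs the division of spare space studied in \cite{SA,DBB}.

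\subsection{Evaluating the Constant}

\begin{prop}\label{prop:values}
\begin{itemize}
\item[(a)] Every edit source has $0<\Lambda<\infty$.
\item[(b)] For uniform bits that flip at rate one,
\[
\Lambda=\int_0^\infty\frac{\sqrt{z(z+\sinh z)/2}}{1+\cosh z}\,dz\approx2.16 .
\]
\item[(c)] For uniform $q$-ary letters that are redrawn at rate one, $\Lambda\ge\log q$. Under the hypotheses of Theorem~\ref{thm:main}(b), $\limsup2\epsilon w^*\le(1+o_q(1))\log^2q$, where $o_q(1)\to0$ as $q\to\infty$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
Call the channel that replaces its input by a uniform letter with probability $p$ the \emph{$p$-noise channel}. These channels form a Markov semigroup, so any nondecreasing function $p(\lambda)$ defines a layering. The output $U$ has $H(X\mid U)\le\varphi(p)$ and $J(U)\le\max_x|Q(x,x)|\log(|\cX|/p)$. When $p=1$ it has $J(U)=0$.

(a) The choice $p(\lambda)=\min(1,\lambda^2)$ makes both integrals finite. For positivity, fix $\lambda$. The quantity $\E[H(\mu)/\lambda^2+J[\mu]]$ is lower semicontinuous on the compact set of laws of $\mu$ with mean $\pi$, so it attains its minimum. A zero minimum would force $\mu$ to be the point mass at each $x$ with probability $\pi(x)$. But $J[\mu]=\infty$ at a point mass whose state has a positive exit rate. So $\psi(\lambda)$ has a positive lower bound, depending on $\lambda$ but not on the layering.

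(b) Write the smaller posterior probability as $1/(1+e^z)$ with $z\ge0$. Let $h(z)$ be the entropy of this posterior. By \eqref{eq:Jmu}, its entropy production is $\jmath(z)=z\tanh(z/2)$. Then
\[
-h'(z)=\frac z{2(1+\cosh z)},\qquad \jmath'(z)=\frac{z+\sinh z}{1+\cosh z}.
\]
The ratio $-\jmath'/h'=2(1+\sinh z/z)$ increases from $4$ to $\infty$. So $h(z)/\lambda^2+\jmath(z)$ is minimized at $z=0$ if $\lambda\ge1/2$, and otherwise at the point where this ratio equals $\lambda^{-2}$. The minimizer is nonincreasing in $\lambda$. A layering of binary symmetric channels therefore attains the pointwise minimum for every $\lambda$. By Fubini's theorem, its two integrals are $\int(-h'/\lambda(z))\,dz$ and $\int\jmath'\lambda(z)\,dz$, where $\lambda(z)=\sqrt{-h'/\jmath'}$. Each equals $\int\sqrt{-h'\jmath'}\,dz$.

(c) Here $\mathrm{Id}+Q$ outputs an independent letter, so $J(U)\ge J_1(U)=I(U;X)$. Thus $\psi(\lambda)\ge\min(1,\lambda^{-2})\log q$, whose integral is $2\log q$. For the upper bound use Proposition~\ref{prop:code} with $b=1$. Take noise probability $1$ for $k\ge1$ and $4^k/\log q$ for $k\le0$. Then $S_1\le\log q+O(1)$ and $S_2\le\log q+O(\log\log q)$.
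\end{IEEEproof}

By (b), when both parts of Theorem~\ref{thm:main} apply and $\epsilon$ is measured in bits, the optimal cost of a flip is between about $4.9/\epsilon$ and $5.1/\epsilon$ written bits. By (c), the bound in Theorem~\ref{thm:main}(a) cannot be multiplied by any constant greater than one that is valid for all sources.

Noisy descriptions matter here. An exact snapshot of age $t$, together with the current version, has entropy $H+H(X(t)\mid X(0))$, and the excess is of order $t\log(1/t)$. Refreshing exact snapshots periodically therefore requires a write rate of order at least $\epsilon^{-1}\log(1/\epsilon)$. The layered code avoids the logarithm.

The condition $\epsilon B\to\infty$ is at the right scale. Uniform bits can be stored as they are, with no excess storage, and a flip then changes at most one block. This gives $2\epsilon w^*\le2\epsilon B$, so the lower bound fails when $\epsilon B$ is a small constant.

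\section{Connections}
\label{sec:conn}

\subsection{Relation to Multiterminal Source Coding}

The single-letter expression in \cite{VKG} takes the reused description to be a function of the source letter. Noisy descriptions, and the auxiliary variable formed from a message and past source letters, come from source coding with coded side information \cite{AK,Wyner}. Our update cost is the Hamming case of the cost in \cite{Palimpsest}, with a large storage alphabet and many versions. We use no theorem from \cite{VKG} or \cite{Palimpsest}. Streaming of Markov sources over erasure channels \cite{EKT} also asks a decoder to work from recent messages, but there the channel determines which messages are lost.

Without the masks, Lemma~\ref{lem:decay} is a familiar strong data processing inequality in the sense of \cite{AG}. The relation between $h$ and $\jmath$ in Proposition~\ref{prop:values}(b) is the infinitesimal form of Mrs.\ Gerber's lemma \cite{WZ}. It appears in nonlinear log-Sobolev inequalities \cite{PS} and in Tanabe's analysis of the energy needed to protect a fixed message from noise \cite{Tanabe}. The steps that handle arbitrary lifetimes are the slicing argument based on \eqref{eq:mono2}, and the passage from remaining life to total life in \eqref{eq:ent} together with Lemma~\ref{lem:scale}.

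\subsection{Relation to Local Updates and Rewriting Codes}

Compression with cheap single-letter updates is studied in \cite{MM,VT}. Dynamic entropy-coded arrays \cite{BHKLZ} also support fast queries, and their lower bound, derived from one for dictionaries \cite{LLYZ}, depends on limiting the time of an operation. Our bounds charge only for changed blocks, and they allow edits to be batched. Write-once-memory codes can reduce the number of flash erasures \cite{XKY}. This is consistent with Theorem~\ref{thm:page}, because we charge for every change to a block, whether or not it needs an erasure.

\section{Discussions and Closing Remarks}
\label{sec:final}

For independently overwritten large pages in much larger blocks, the trade-off between space and rewriting is now known exactly, and coding does not improve it. For general Markov edits near entropy, in the regime of Theorem~\ref{thm:main}, it is known to within $4.1\%$. A schedule of reuse fixed in advance is asymptotically optimal in the first case and within $4.1\%$ in the second.

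The remaining gap arises because the layered code needs nested lifetimes, while the optimization defining $\Lambda$ allows a continuum of them. We do not know the exact limit even for flipped bits. The layered code also relies on random codebooks, and we make no claim about its complexity. Insertions, deletions, and pages whose temperature changes over time are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:decay}}
\label{app:decay}

We first note a continuity bound. If two laws of a pair $(Y,G)$ are at total variation distance $t$, and $Y$ takes $q$ values, then the two values of $H(Y\mid G)$ differ by at most $t\log q+\log2$. Indeed, both laws are mixtures with a common component of weight $1-t$. If that component has conditional entropy $H_0$, both values lie between $(1-t)H_0$ and $(1-t)H_0+t\log q+\log2$.

Write $\bX=\bX_s$ and $\bY=\bX_{s+1}$, and order the pages by class. Let $F_i$ consist of the overwrite indicator $E_i$ and the fresh value for page $i$. The $F_i$ are independent of one another, and $F=(F_1,\ldots,F_n)$ is independent of $(A_s,\bX)$. By \eqref{eq:future}, $I(W,\bX;F)\le n\kappa$.

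Let $G_i=(W,X^{i-1},F^{i-1})$, which determines $Y^{i-1}$. The numbers
\[
\beta_i=I(G_i,X_i;F_i)\le I(W,\bX;F_i\mid F^{i-1})
\]
sum to at most $n\kappa$. If $F_i$ were independent of $(G_i,X_i)$, a page of class $c$ would have $H(Y_i\mid G_i,E_i)=\eta_cH(X_i\mid G_i)+(1-\eta_c)\log q$. By Pinsker's inequality and the continuity bound,
\[
H(Y_i\mid W,Y^{i-1})\ge H(Y_i\mid G_i,E_i)\ge\eta_cH(X_i\mid G_i)+(1-\eta_c)\log q-\sqrt{\beta_i/2}\,\log q-\log2 .
\]
Next,
\[
H(X_i\mid G_i)\ge H(X_i\mid W,X^{i-1})-I(X_i;F\mid W,X^{i-1}),
\]
and the subtracted terms sum over all $i$ to $I(\bX;F\mid W)\le n\kappa$. Subtract the resulting bound on $H(Y_i\mid W,Y^{i-1})$ from $\log q$, sum over the pages of class $c$, and use $\sum_i\sqrt{\beta_i/2}\le n\sqrt{\kappa/2}$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:scale}}
\label{app:scale}

\emph{Reduction to one letter:}
Let $U_i=(W,X^{i-1},Y_{i+1}^n)$. Replacing one letter at a time, and using independence across coordinates,
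\begin{equation}\label{eq:tel}
I(W;\bX)-I(W;\bY)=\sum_i[I(U_i;X_i)-I(U_i;Y_i)] .
\end{equation}
Generate $\bZ'$ from $\bY$ through $\mathrm{Id}+\tau Q$, using in each coordinate the same randomness as for $\bZ$. Then $\Pr[Z_i\ne Z_i']=O(\Delta)$. Identity \eqref{eq:tel} also holds with $\bZ'$ in place of $\bY$ and $U_i'=(W,X^{i-1},Z'_{i+1},\ldots,Z'_n)$ in place of $U_i$. In that identity, replace $\bZ'$ by $\bZ$ on the left, and $I(U_i';Z_i')$ by $I(U_i';Z_i)$ on the right. By Fano's inequality this costs $n\,o(1)$. The randomness producing $Z_i$ is independent of $(U_i',X_i)$, and $U_i'$ is a degradation of $U_i$. Hence
\[
I(W;\bX)-I(W;\bZ)\le\tau\sum_iJ_\tau(U_i')+n\,o(1)\le\tau\sum_iJ_\tau(U_i)+n\,o(1).
\]
Also
\[
\sum_iI(U_i;Y_i\mid X_i)\le\sum_iI(W;Y_i\mid\bX,Y_{i+1}^n)=I(W;\bY\mid\bX).
\]
Take $i$ uniform and $(U,X,Y)=((i,U_i),X_i,Y_i)$. Then $I(U;Y\mid X)=o(\Delta)$. Since
\[
I(U;X)-I(U;Y)=I(U;X\mid Y)-I(U;Y\mid X),
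\]
it remains to show that $I(U;X\mid Y)/\Delta\ge J_\tau(U)-o(1)$.

\emph{The one-letter bound:}
Let $P=e^{\Delta Q}$. Let $\Phi$ be the conditional law of $(X,Y)$ given $U$, with marginals $\mu$ and $\mu'$. With $d$ as in \eqref{eq:Jmu},
\begin{align*}
I(U;Y\mid X)&=\E\sum_{x,y}d\big(\Phi(x,y),\ \mu(x)P(x,y)\big),\\
I(U;X\mid Y)&=\E\sum_{x,y}d\big(\Phi(x,y),\ \mu'(y)\pi(x)P(x,y)/\pi(y)\big).
\end{align*}
The function $d$ is nonnegative, lower semicontinuous, and homogeneous of degree one, and $d(a,b)\ge(\sqrt a-\sqrt b)^2$. For $x\ne y$ we have $P(x,y)/\Delta\to Q(x,y)$. The first identity therefore shows that $\Phi(x,y)/\Delta-\mu(x)Q(x,y)\to0$ in probability. Moreover $\E\|\mu-\mu'\|_1\le2\Pr[X\ne Y]\to0$.

Every subsequence has a further subsequence along which $\mu$ converges in law, say to $\mu_\infty$. In the second identity, drop the terms with $x=y$ and divide by $\Delta$. Lower semicontinuity gives
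\[
\liminf\frac{I(U;X\mid Y)}\Delta\ge\E J[\mu_\infty]\ge\E J_\tau[\mu_\infty]=\lim J_\tau(U),
\]
where the last step uses continuity of $J_\tau[\cdot]$. \hfill\IEEEQED

\end{document}
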